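# A short proof of multiple robustness and efficiency for adjustment by a censored negative control event time

Claude

*Autonomous unpublished manuscript*

## Abstract

A prevention trial can gain precision by adjusting for the time to an infection that the intervention does not affect. Ashby et al. (2026) proposed a cross-fitted estimator for the case where this negative control time and the primary outcome are both right-censored. Their main result is that the estimator is multiply robust and asymptotically linear, with an efficient influence function. We derive this result from one integration-by-parts identity. Each layer of censoring pairs a weight path with a prediction path. Independence of the two paths gives the exact bias, the two forms of the pairing give continuity in the nuisance functions, and stopping the prediction path exhibits the influence function as a score. The proof needs no projection theorem for coarsened data, Duhamel equation or empirical process inequality, and it allows ties and step-function estimators. The printed statement of asymptotic linearity omits two requirements that its original proof uses. We restore them, show by counterexample that neither can be dropped, and also obtain the limit law under misspecification.

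## 1 Background

Covariate adjustment does little for an infectious disease prevention trial when baseline variables say little about exposure. An infection that spreads by the same route, but is unaffected by the intervention, can say much more. Ashby et al. (2026) [1] adjust for the time to such an infection, a *negative control outcome (NCO) event time*. They start from the influence function of Westling et al. (2024) [2] for a censored outcome and add a second layer of augmented weighting for the censored NCO.

Their main result has three parts: the efficient influence function (EIF), multiple robustness, and asymptotic linearity. The first rests on the projection theory of Tsiatis (2006) [3]. For the other two, the estimating function is split into three terms, which are followed through a four-case bias calculation, a continuity lemma and a remainder calculation. The corresponding continuity and remainder results for the primary outcome are imported from [2].

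General theory can shorten part of this route. Augmented weighting for censoring goes back to Robins and Rotnitzky (1992) [4]; see also [5, 6]. Sandqvist (2024) [7, Theorem 2.1] gives the exact bias of one layer, and our term $R_3$ below is a version of that formula. Wang et al. (2024) [8] obtain robustness by composing such layers. A bias formula, however, leaves open whether the fitted estimating function converges in mean square. Proposition 1 of [7] assumes convergence of this kind. Lemma 2 of [1] obtains it by bounding a total variation by a supremum, which is not valid in general. Ying (2023) [9] discusses why total variation is an obstacle in continuous time.

Our tool is the fact that an augmented estimating function has two forms. This fact is known. Mukhin et al. (2026) [10, Theorem 3.2] display both forms at the true nuisance values, and [11, Lemma 4] and [12] prove related equalities for survival probabilities. Our contribution is to show that this one identity, applied path by path at arbitrary nuisance values, supplies the bias, continuity and efficiency arguments for the doubly censored problem. The proofs of robustness and asymptotic linearity use no result from [1], [2], [3] or [7].

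Section 2 states the theorems with the numbering of [1]. Section 3 gives three examples that mark their limits, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Methods

### 2.1 Notation and Data Structure

A participant has baseline covariates $X$, a binary treatment $A$, a primary event time $Y>0$ and an NCO event time $N$. The censoring times are $C_Y$ and $C_N$. Put $\widetilde Y=Y\wedge C_Y$ and $\Delta_Y=I(Y\le C_Y)$, and define $\widetilde N,\Delta_N$ likewise. Write

$$V=(A,X,\widetilde Y,\Delta_Y),\qquad O^{\rm full}=(V,N),\qquad O=(V,\widetilde N,\Delta_N).$$

We observe $n$ independent copies of $O$. In [1], the NCO nuisance functions are defined on an interval $[0,\tau]$ and are integrated up to $N$. Accordingly, $N$ takes values in $[0,\tau]$. We allow $\tau=\infty$, and any of the times may have atoms.

### 2.2 Estimand, Causal Assumptions, and Identification

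Fix an arm $a_0$ and a time $t_0$. The target is $\theta=P_0\{Y(a_0)>t_0\}$. We need only the following parts of Assumptions 1–6 of [1].

**Assumption 1 (Randomization and negative control).** $Y=Y(A)$, $N=N(0)=N(1)$, $A\perp(Y(0),Y(1),N,X)$, and $\pi_0:=P_0(A=a_0\mid X)>0$.

**Assumption 2 (Independent censoring).** $(C_Y,C_N)\perp(Y,N)\mid(A,X)$.

Suppressing conditioning arguments, let $f_{0N}$ be the law of $N$ given $V$, and let

$$\begin{aligned}S_{0Y}(u)&=P_0(Y>u\mid A=a_0,X,N),\\ G_{0Y}(u)&=P_0(C_Y\ge u\mid A=a_0,X),\\ G_{0N}(u)&=P_0(C_N\ge u\mid V).\end{aligned}$$

Assumption 1 gives $\theta=E\,S_{0Y}(t_0)$ and $P_0(A=a_0\mid X,N)=\pi_0$. Assumption 2 shows that conditioning on $N$ does not change $G_{0Y}$, and that

$$C_Y\perp Y\mid(A,X,N),\qquad C_N\perp N\mid V.\tag{1}$$

To see the second relation, fix $(A,X)$. Observing $(\widetilde Y,\Delta_Y)$ means learning either $\{Y=y,\ C_Y\ge y\}$ or $\{Y>y,\ C_Y=y\}$. Each imposes separate conditions on the independent pairs $(Y,N)$ and $(C_Y,C_N)$, so the pairs stay independent.

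### 2.3 Efficiency calculations

Let $\eta=(\pi,G_Y,S_Y,G_N,f_N)$ be a working version of the true nuisance vector $\eta_0$. Put $J=I(A=a_0)$, $m=S_Y(t_0)$, $\rho(u)=m/S_Y(u)$ and $d\Lambda_Y(u)=-dS_Y(u)/S_Y(u-)$. The full-data estimating function is

$$F(V,N)=m\left[1-\frac J\pi\left\{\frac{I(\widetilde Y\le t_0,\Delta_Y=1)}{S_Y(\widetilde Y)G_Y(\widetilde Y)}-\int_{(0,t_0\wedge\widetilde Y]}\frac{d\Lambda_Y}{S_YG_Y}\right\}\right].\tag{2}$$

Its working and true means among participants still free of the NCO at time $u$ are

$$Q(u)=\frac{\int_{(u,\tau]}F(V,s)\,f_N(ds)}{f_N((u,\tau])},\qquad Q^*(u)=E(F\mid V,N>u),$$

each set to zero where its conditioning event has no mass. The observed-data estimating function is

$$\phi(O)=\frac{\Delta_NF(V,\widetilde N)+(1-\Delta_N)Q(\widetilde N)}{G_N(\widetilde N)}-\int_{[0,\widetilde N)}Q\,d(1/G_N).\tag{3}$$

For continuous $G_N=e^{-\Lambda}$ we have $d(1/G_N)=d\Lambda/G_N$, so (3) is the function in [1] with its martingale integral written out. As there, we take the quantities being divided by to be positive: $S_Y(t_0)>0$ and $f_N([N,\tau])>0$ almost surely. The latter is automatic for $f_{0N}$. Subscripts and hats on $F,Q,\phi$ indicate the value of $\eta$ used.

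We say that $\eta$ is *$\varepsilon$-positive* if $\pi$, $G_Y$ on $[0,t_0]$, and $G_N$ on $[0,\tau]$ are all at least $\varepsilon>0$.

The first theorem says that efficiency passes from the full data to the observed data. Its premise, as in [1], is that $F_0-\theta$ is the nonparametric full-data EIF of the functional $E\,S_{0Y}(t_0)$. This holds whenever $\pi_0$ and $G_{0Y}(t_0)$ are bounded away from zero [2, Theorem 2, with covariates $(X,N)$]. The lower bound on $G_{0N}$ is the complete-case positivity required by the theory in [3] that [1] invokes.

**Theorem 1 (Observed-data EIF).** *Suppose Assumptions 1–2 hold at $P_0$, $\eta_0$ is $\varepsilon$-positive, and $F_0-\theta$ is the EIF in the nonparametric model for $O^{\rm full}$. Let $N$ be censored at random, $C_N\perp N\mid V$. Then $\phi_0-\theta$ is the EIF in the resulting model for $O$.*

### 2.4 A cross-fitted one-step estimator

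Split the sample at random into a bounded number of folds $\mathcal V_k$, of sizes $n_k$. Fit $\widehat\eta_k$ without fold $k$, and set

$$\widehat\theta=\frac1n\sum_k\sum_{i\in\mathcal V_k}\widehat\phi_k(O_i).$$

The behavior of $\widehat\theta$ is governed by the bias $b(\eta)=E\phi-\theta$ at fixed $\eta$. This bias is a sum of three products of errors.

**Proposition 1 (Exact bias).** *Suppose Assumptions 1–2 hold and $\eta$ is $\varepsilon$-positive. Put $W_Y=G_{0Y}/G_Y$ and $W_N=G_{0N}/G_N$. Then $b(\eta)=R_1+R_2+R_3$, where*

$$\begin{aligned}
R_1&=E\big[(1-\pi_0/\pi)\{S_Y(t_0)-S_{0Y}(t_0)\}\big],\\
R_2&=E\Big[\frac{\pi_0}{\pi}\,S_Y(t_0)\int_{(0,t_0]}(W_Y-1)\,d(S_{0Y}/S_Y)\Big],\\
R_3&=E\int_{[0,N)}(Q^*-Q)\,dW_N.
\end{aligned}$$

Below, $\|\cdot\|$ is the supremum over the relevant time interval, and $P_0g$ averages $g$ over a new participant with the training data held fixed. Conditions C1–C3 are those of [1]. We read each function at the arguments where the estimator uses it, namely $S_Y$ at the participant's $N$, and $G_N,Q$ in both arms.

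**(C1)** There is a fixed $\eta_\infty$ such that $\max_kP_0e_k^2\to0$ in probability for each of the following errors $e_k$:

$$\Big|\frac1{\widehat\pi_k}-\frac1{\pi_\infty}\Big|,\quad\Big\|\frac1{\widehat G_{k,Y}}-\frac1{G_{\infty,Y}}\Big\|,\quad\|\widehat\rho_k-\rho_\infty\|,\quad\Big\|\frac1{\widehat G_{k,N}}-\frac1{G_{\infty,N}}\Big\|,\quad\|\widehat Q_k-Q_\infty\|.$$

**(C2)** The limit $\eta_\infty$ is $\varepsilon$-positive, and so is every $\widehat\eta_k$ with probability tending to one.

**(C3)** In $\eta_\infty$, at least one of $S_Y$ and the pair $(\pi,G_Y)$ is correct, and at least one of $G_N$ and $f_N$ is correct.

Condition C3 describes four combinations, and any one of them is enough for consistency.

**Theorem 2 (Multiple robustness).** *Under Assumptions 1–2 and C1–C3, $\widehat\theta\to\theta$ in probability.*

For inference, the three products must vanish quickly.

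**(C4)** The following are $o_P(n^{-1/2})$:

$$\begin{aligned}
r_1&=\max_kP_0\big|(\widehat\pi_k-\pi_0)\{\widehat S_{k,Y}(t_0)-S_{0Y}(t_0)\}\big|,\\
r_2&=\max_kP_0\Big|\widehat S_{k,Y}(t_0)\int_{(0,t_0]}(\widehat W_{k,Y}-1)\,d(S_{0Y}/\widehat S_{k,Y})\Big|,\\
r_3&=\max_kP_0\Big|\int_{[0,N)}(\widehat Q_k-Q_k^*)\,d\widehat W_{k,N}\Big|,
\end{aligned}$$

where $Q_k^*$ is $Q^*$ computed from $\widehat F_k$.

**Theorem 3 (Asymptotic linearity).** *Under Assumptions 1–2, C1, C2 and C4,*

$$\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_\infty(O_i)-\theta\}+o_P(1)\ \rightsquigarrow\ \mathcal N\big(0,E(\phi_\infty-\theta)^2\big).$$

*In particular, if $\eta_\infty=\eta_0$, the influence function is $\phi_0-\theta$ and the variance is $\sigma_0^2=E(\phi_0-\theta)^2$.*

This differs from the printed theorem in [1] in two places. First, the printed theorem claims the influence function $\phi_0-\theta$ under C3, although its proof takes $\eta_\infty=\eta_0$. Second, with continuous cumulative hazards of $C_N$ we have $d\widehat W_{k,N}=\widehat W_{k,N}\,d(\widehat\Lambda_k-\Lambda_0)$. The proof in [1] arrives at this weighted integrator, but the printed $r_3$ omits the factor $\widehat W_{k,N}$. Examples 1 and 2 show that each omission makes the printed statement false.

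**Remark 1.** Theorem 3 does hold with the unweighted $r_3$ in either of two cases:

- (i) the absolute value is taken inside the integral;
- (ii) hazard rates exist and $|\widehat\lambda_k-\lambda_0|\le L\lambda_N$ for a constant $L$, where $\widehat\lambda_k,\lambda_0$ are the fitted and true rates of $C_N$, and $\lambda_N$ is the true rate of $N$, all given $V$.

## 3 Examples

These examples are not used in the proofs. In each, there is no $X$, $\pi=\pi_0=1/2$, $C_Y=\infty$, $G_Y=1$, $\tau=2$, and $N$ is uniform on $[1,2]$. By Lemma 2 in the appendix, (2) reduces to

$$F=m(N)+2J\{I(Y>t_0)-m(N)\}.$$

**Example 1 (The nuisance limit matters).** Let $N$ be uncensored, and let $Y$ be independent of $(A,N)$ with $\theta=1/2$. Use the true $G_N$ and $f_N$, but take $m=1/4$. Conditions C1–C4 hold with all remainders zero, and $\phi=F$. For constant $m$, $\operatorname{Var}F=1/2+(m-1/2)^2$. The limiting variance is therefore $9/16$, whereas $\sigma_0^2=1/2$.

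**Example 2 (The weight in $r_3$ matters).** Keep the same true law. Put $\delta=n^{-1/8}$ and $\kappa(u)=(1-u)(1-3u)/20$, so that $\int_0^1\kappa\,du=0$ and $\int_0^1u\kappa\,du=-1/240$. Choose the following nonrandom estimates.

- $\widehat f_N$ has hazard $\delta$ on $[0,1)$ and spreads its remaining mass uniformly on $[1,2]$.
- $\widehat G_N(u)=e^{-\delta(u\wedge1)}$ in arm $a_0$, and $\widehat G_N=1$ in the other arm.
- $\widehat S_Y$ is correct for NCO times $s\in[1,2]$. For $s<1$, its value at $t_0$ is $1/2+\delta\kappa(s)-\kappa'(s)\in[1/4,3/4]$.

Since $\kappa(1)=0$, we have $\int_u^1(\delta\kappa-\kappa')(s)\,\delta e^{-\delta s}ds=\delta\kappa(u)e^{-\delta u}$. Hence $Q^*-\widehat Q=(2J-1)\delta\kappa$ on $[0,1)$, and the difference is zero afterwards. Conditions C1–C3 hold with $\eta_\infty=\eta_0$, and $r_1$, $r_2$ and the unweighted $r_3$ are exactly zero. Yet Proposition 1 gives

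$$b(\widehat\eta)=\frac{\delta^2}2\int_0^1\kappa(u)e^{\delta u}du=-\frac{\delta^3}{480}+O(\delta^4).$$

As $\widehat\theta$ is an average of bounded independent variables, $\sqrt n(\widehat\theta-\theta)\to-\infty$ in probability.

**Example 3 (The model in Theorem 1 matters).** Let $Y$ given $(A,N)$ be exponential with rate $N$. Independently, let $C_N=2$ with probability $p$, and otherwise let $C_N$ be uniform on $(0,1)$. With $q=E(F_0\mid V)$, formula (3) becomes $\phi_0=q+\Delta_N(F_0-q)/p$. Thus

$$\sigma_0^2\ge p^{-1}E\operatorname{Var}(e^{-Nt_0}\mid Y).$$

For small $p$, this exceeds the asymptotic variance $2\theta(1-\theta)$ of the arm-specific Kaplan–Meier estimator, which is regular under Assumptions 1–2 when there is no $X$. Efficiency therefore does not extend from the nonparametric full-data model to the smaller model that imposes those assumptions on every law.

## 4 Discussion

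One form of the pairing in Appendix A integrates against the weight, and the other integrates against the prediction. We can therefore always place an estimation error in the integrand, where a supremum bound is enough. This is why C1 suffices even for step-function estimators. The same freedom puts the bias of each layer directly in the form that C4 controls.

Two limitations remain. First, Example 3 shows that NCO adjustment can lose precision when the NCO is heavily censored. We have not derived the efficient estimator in the smaller trial model. Second, positivity of $G_N$ is a real restriction. Suppose $G_{0N}$ is bounded below up to a time $c(V)$ and vanishes afterwards, as happens with a common dropout time when $\Delta_Y=0$. Using the true $G_{0N}$ in (3) is then the same as using $G_{0N}(\cdot\wedge c)$, and Proposition 1 gives $R_3=E[I(N>c)(Q-Q^*)(c)]$. In that setting, knowing the censoring law does not protect against an incorrect $f_N$.

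## References

1. E. Ashby, Z. Zhang, T. P. Garcia, T. Ye, H. Janes and B. Zhang. Improving the efficiency of infectious disease prevention trials using negative control outcome event times. arXiv:2608.05261, 2026.
2. T. Westling, A. Luedtke, P. B. Gilbert and M. Carone. Inference for treatment-specific survival curves using machine learning. *Journal of the American Statistical Association*, 2024. Theorem numbering follows arXiv:2106.06602 (June 2021).
3. A. A. Tsiatis. *Semiparametric Theory and Missing Data*. Springer, 2006.
4. J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser, 1992.
5. M. J. van der Laan and J. M. Robins. *Unified Methods for Censored Longitudinal Data and Causality*. Springer, 2003.
6. D. Rubin and M. J. van der Laan. A doubly robust censoring unbiased transformation. *International Journal of Biostatistics*, 3(1), 2007.
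7. O. L. Sandqvist. A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, 2024 (revised 2026).
8. Y. Wang, A. Ying and R. Xu. A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879, 2024.
9. A. Ying. Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739, 2023.
10. Y. Mukhin, T. Oprea, A. Anderer, C. L. Yu and J. Bradic. Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486, 2026.
11. A. Jain, K. Zhang and S. Bates. Isotonic survival regression: calibrated survival distributions from deep Cox models. arXiv:2605.16571, 2026.
12. *On causal inference for the survivor function*. arXiv:2507.16691, 2025.
13. V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1), 2018.

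## Appendix A Key proofs

### A.1 The pairing

Let $z$ be left-continuous and of finite variation on $[0,T]$, with $z(0)=1$. The measure $dz$ gives mass $z(v)-z(u)$ to $[u,v)$. For a bounded measurable path $M$, define

$$\langle z,M\rangle=M(T)+\int_{[0,T)}\{M(T)-M(u)\}\,dz(u).\tag{4}$$

If $M$ is right-continuous with finite total variation $\mathrm{TV}(M)$, substitute $M(T)-M(u)=\int_{(u,T]}dM$ and exchange the integrals to get

$$\langle z,M\rangle=M(0)+\int_{(0,T]}z\,dM.\tag{5}$$

**Lemma 1.** *Let $z(u)=I(C\ge u)/G(u)$, where $C\ge0$ and $G\ge\varepsilon$ is a fixed, left-continuous, nonincreasing function with $G(0)=1$. Let $z'$ be another such path, and let $M,M'$ be right-continuous and of finite variation.*

*(a) We have $|\langle z,M\rangle|\le(4/\varepsilon)\|M\|$ and*

$$|\langle z,M\rangle-\langle z',M'\rangle|\le(4/\varepsilon)\|M-M'\|+\|z-z'\|\,\mathrm{TV}(M').$$

*(b) If $M$ is random, uniformly bounded and independent of $C$, then $E\langle z,M\rangle=\langle Ez,EM\rangle$.*

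*Proof.* (a) The path $z$ rises from $1$ to at most $1/\varepsilon$ and may then drop to zero, so $\mathrm{TV}(z)\le2/\varepsilon-1$. The first bound follows from (4). For the second, change $M$ to $M'$ using the first bound, and then change $z$ to $z'$ using (5).

(b) Averaging (5) over $C$ gives $\langle Ez,M\rangle$. The path $Ez=P(C\ge\cdot)/G$ is left-continuous and of finite variation, so we may switch to (4) and average over $M$. ∎

Both layers of the estimator are pairings. On $[0,t_0]$ and $[0,\tau]$ respectively, set

$$\begin{aligned}
z_Y(u)&=I(C_Y\ge u)/G_Y(u),&M_Y(u)&=I(Y>u)\rho(u),\\
z_N(u)&=I(C_N\ge u)/G_N(u),&M_N(u)&=I(N\le u)F+I(N>u)Q(u).
\end{aligned}$$

**Lemma 2.** *For $\varepsilon$-positive $\eta$,*

$$F=m+\frac J\pi\{\langle z_Y,M_Y\rangle-m\},\qquad\phi=\langle z_N,M_N\rangle.\tag{6}$$

*Almost surely, $M_Y$ and $M_N$ are right-continuous and of finite variation. These paths, $F$ and $\phi$ are bounded by a constant depending only on $\varepsilon$.*

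*Proof.* Write $\delta_t$ for the unit mass at $t$. The path $M_Y$ starts at $m$, increases within $[0,1]$, and drops to zero at $Y$. The quotient rule gives $d\rho=\rho\,d\Lambda_Y$, so

$$dM_Y(u)=\rho(u)\{I(Y\ge u)\,d\Lambda_Y(u)-\delta_Y(du)\}.$$

Inserting this in (5) turns the first formula of (6) into (2). Next, (4) gives

$$\langle z_N,M_N\rangle=Fz_N(N)-\int_{[0,N)}Q\,dz_N.$$

This is (3), because $dz_N=I(u<C_N)\,d(1/G_N)-\delta_{C_N}/G_N$.

Lemma 1(a) bounds $F$, whatever value is substituted for $N$. It therefore bounds $Q$ and $M_N$, and then $\phi$ by (4). On $[0,N)$, $Q$ is a ratio of right-continuous functions of finite variation, with denominator at least $f_N([N,\tau])>0$. Hence $M_N$ is right-continuous and of finite variation. ∎

(If $S_Y(t_0)$ may vanish, read $0/0$ as $1$ in $\rho$, define $F$ by (6), and write $m\,d(S_{0Y}/S_Y)$ as $d(\rho S_{0Y})$. The arguments below are unchanged.)

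### A.2 Theorem 1

Take $\eta=\eta_0$. The score of a regular submodel for $(O^{\rm full},C_N)$ has the form $h(O^{\rm full})+g(V,C_N)$, with $Eh=0$ and $E(g\mid V)=0$. The observed score is $E(h+g\mid O)$. By the premise of the theorem, the target has derivative $E(F_0h)$.

*The function $\phi_0-\theta$ is a gradient.* For every $u$, (1) and the definition of $Q_0$ give $E\{z_N(u)\mid O^{\rm full}\}=1$ and $E\{M_N(u)\mid V,C_N\}=E(F_0\mid V)$. Lemma 1(b), applied conditionally, yields

$$E(\phi_0\mid O^{\rm full})=F_0,\qquad E(\phi_0\mid V,C_N)=E(F_0\mid V).$$

Hence $E\phi_0=\theta$ and $E\{(\phi_0-\theta)(h+g)\}=E(F_0h)$.

*It is also a score.* Delete the censoring indicator from $z_N$ and put

$$h^*=\langle1/G_{0N},M_N\rangle-\theta,$$

a bounded function of $O^{\rm full}$. (This is the explicit inverse of the information operator for monotone coarsening; compare [4, 5].) We have

$$E\{M_N(u)\mid O,C_N\}=M_N(u\wedge C_N).$$

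Indeed, if $N\le C_N$ or $u\le C_N$, then $M_N(u)$ is observed and equals the right side. Otherwise, by (1), we are averaging $M_N(u)$ given $V$ and $N>c$, at $c=C_N<u$, and the tower property gives $Q_0(c)$. Using (4) and then (5),

$$E(h^*\mid O,C_N)+\theta=\langle1/G_{0N},M_N(\cdot\wedge C_N)\rangle=\langle z_N,M_N\rangle=\phi_0.$$

In particular $Eh^*=0$. Tilt the full-data law by $1+sh^*$ and keep the law of $C_N$ given $V$ fixed. This submodel has observed score $\phi_0-\theta$. A gradient that is a score is the EIF. ∎

### A.3 Proposition 1

Condition on $V$. By (1), Lemma 1(b) applies to $\langle z_N,M_N\rangle$. Here $E(z_N\mid V)=W_N$ and

$$E\{F-M_N(u)\mid V\}=P_0(N>u\mid V)\,(Q^*-Q)(u).$$

Form (4) therefore gives $E\phi=EF+R_3$.

Now condition on $(A=a_0,X,N)$. By (1), Lemma 1(b) applies to $\langle z_Y,M_Y\rangle$, and the two mean paths are $W_Y$ and $mS_{0Y}/S_Y$. Form (5) gives the conditional mean

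$$m+m\int_{(0,t_0]}W_Y\,d(S_{0Y}/S_Y)=S_{0Y}(t_0)+m\int_{(0,t_0]}(W_Y-1)\,d(S_{0Y}/S_Y).$$

Substitute this in (6), and use $E(J\mid X,N)=\pi_0$ and $\theta=E\,S_{0Y}(t_0)$. The result is $EF=\theta+R_1+R_2$. ∎

### A.4 Theorems 2 and 3

Replace $\widehat\eta_k$ by $\eta_\infty$ whenever it is not $\varepsilon$-positive. By C2, this changes $\widehat\theta$ with probability tending to zero.

*Continuity.* Consider the training data jointly with a new participant. By the conditional Markov inequality, the five errors in C1 tend to zero in probability. Since $m=\rho(0)$, Lemma 1(a) applied to the first formula in (6) gives $\widehat F_k-F_\infty=o_P(1)$. Hence $\|\widehat M_{k,N}-M_{\infty,N}\|=o_P(1)$, and Lemma 1(a) applied to the second formula gives

$$D_k:=\widehat\phi_k-\phi_\infty=o_P(1).$$

In both applications $M'$ is the limiting path, so $\mathrm{TV}(M')$ is a finite random variable that does not depend on $n$. As $D_k$ is uniformly bounded, $ED_k^2\to0$. In particular,

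$$b(\widehat\eta_k)-b(\eta_\infty)=P_0D_k=o_P(1).\tag{7}$$

*Cross-fitting.* We use the usual variance argument [13]. Given the training data for fold $k$, the variables $D_k(O_i)-P_0D_k$, $i\in\mathcal V_k$, are independent and centered. Their sum thus has second moment at most $nED_k^2=o(n)$. Adding over the boundedly many folds gives

$$\widehat\theta-\theta=\frac1n\sum_{i=1}^n\{\phi_\infty(O_i)-E\phi_\infty\}+\sum_k\frac{n_k}n\,b(\widehat\eta_k)+o_P(n^{-1/2}).\tag{8}$$

*Theorem 2.* The terms $R_1$ and $R_2$ vanish if $S_Y$ or $(\pi,G_Y)$ is correct, and $R_3$ vanishes if $G_N$ or $f_N$ is correct. So C3 gives $b(\eta_\infty)=0$. Consistency follows from (7), (8) and the law of large numbers. ∎

*Theorem 3.* Proposition 1 and C4 give

$$|b(\widehat\eta_k)|\le(r_1+r_2)/\varepsilon+r_3=o_P(n^{-1/2})$$

with probability tending to one. By (7), the constant $b(\eta_\infty)$ is zero, that is, $E\phi_\infty=\theta$. Now (8) is the stated expansion, and the central limit theorem applies because $\phi_\infty$ is bounded. ∎

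### A.5 Remark 1

The proof above uses $r_3$ only to bound $|R_3|$. Let $r_3'$ be the unweighted version, and write $W=\widehat W_{k,N}\le1/\varepsilon$. In case (i), $|R_3|\le r_3'/\varepsilon$ directly. In case (ii), put $B(u)=\int_0^u(Q_k^*-\widehat Q_k)(\widehat\lambda_k-\lambda_0)\,ds$. Integration by parts gives

$$R_3=P_0\Big[W(N)B(N)-\int_0^NBW(\widehat\lambda_k-\lambda_0)\,du\Big].$$

Conditioning on $V$ shows that $P_0\int_0^N|B|\lambda_N\,du=P_0|B(N)|\le r_3'$. Hence $|R_3|\le(1+L)r_3'/\varepsilon$. ∎
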